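\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PG}{\mathcal{P}(\Gamma)}
\newcommand{\Capa}{\operatorname{Cap}_2}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}
\title{Riesz capacity and the long-horizon value of discrete-time robust stochastic linear-quadratic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much of the worst-case cost of a discrete-time robust stochastic linear-quadratic problem can be removed over a long horizon. For nondegenerate families at the boundary of mean-square stability, a common control can bring all models arbitrarily close to zero with arbitrarily small energy if and only if the set of models has zero Riesz $2$-capacity. The threshold is therefore Hausdorff dimension two, whatever the dimensions of state, control and noise. For scalar systems the limiting value is computed exactly as a capacity. When it is positive, the reference probabilities of the maximum principle converge to the equilibrium measure. A robust funding problem is also solved explicitly, and its reference probabilities turn out to be the spherical designs.
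\end{abstract}

\noindent\textbf{Key words}: Robust control, Multiplicative noise, Reference probability, Capacity, Riccati equation

\section{Introduction}
The linear-quadratic (LQ) problem with multiplicative noise is a basic solvable model of stochastic control, see Wonham \cite{Wo}. When the coefficients are known, its value is given by a matrix Riccati equation, and its long-horizon behaviour is decided by algebraic conditions such as stabilizability.

When the coefficients depend on an unknown parameter $\gamma\in\Gamma$, one may minimize the largest expected cost over a set $\Lambda$ of priors. Minimax maximum principles are given by Vinter \cite{V} and by Boltyanski and Poznyak \cite{BP}. Hu and Wang \cite{HW} treated stochastic recursive systems, see also Hao et al. \cite{HWX}. He \cite{He} proved the discrete-time principle: an optimal control, adapted to the noise and common to all models, satisfies a variational inequality under one \emph{reference probability} $\lambda^*\in\Lambda$. This measure is produced by compactness and is not identified. The examples solved in \cite{HW,He} have two models and a fixed horizon.

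Steering a continuum of systems with one input is also the subject of ensemble control, see Dirr and Sch\"onlein \cite{DS}. Chen \cite{Ch} showed that deterministic real-analytic linear ensembles with two or more parameters are never $L^2$-controllable. Qi et al. \cite{QZL} considered additive noise and open-loop inputs, and Guth et al. \cite{GKR} studied the stabilization of finite ensembles. We know of no criterion for a continuum of models with multiplicative noise and adapted controls.

Our question is what becomes of the value $V_N$ and of the reference probability of \cite{He} as the horizon $N$ grows, for the system
\begin{align}\label{state}
\left\{\begin{array}{l}
x_\gamma(k+1)=\sum\limits_{i=0}^d\big(A^i_\gamma x_\gamma(k)+D^i_\gamma u(k)\big)B^i(k+1),\qquad B^0\equiv1,\\
x_\gamma(0)=\xi_\gamma\in\R^n.
\end{array}\right.
\end{align}
The difficulty is that each prior leads to its own Riccati equation, in general of infinite dimension. A short computation suggests which quantity matters. Let $n=1$ and identify a model with the vector $\gamma=(A^0_\gamma,\dots,A^d_\gamma)$. If $|\gamma|=|\gamma'|=1$, the uncontrolled solutions started at $1$ have mixed second moment $(\gamma\cdot\gamma')^k$ at time $k$. The sum over $k$ is $2|\gamma-\gamma'|^{-2}$, a Riesz kernel. We exploit this by splitting the limiting Riccati operator into a potential part and a multiplication operator.

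The paper makes three contributions. First, in every dimension, for irreducible systems at the boundary of mean-square stability with a positive control weight, we prove under mild nondegeneracy conditions that
\[
\lim_{N\to\infty}V_N=0\quad\Longleftrightarrow\quad\Capa(\Gamma)=0,
\]
and we give the criterion for a general set of priors (Theorem \ref{crit}). Second, for scalar systems with known control coefficients, we find the limit exactly and show that, when it is positive, the reference probabilities converge to an equilibrium measure (Theorem \ref{value}). For example, if the control is free of charge and enters every coefficient, then $V_N\to\frac12\Capa(\Gamma)$ for each compact subset $\Gamma$ of the unit sphere. The method also gives decay rates (Theorem \ref{rate}) and solves the infinite-horizon robust regulator problem for compact sets of stable scalar models (Theorem \ref{reg}). Third, we solve a funding problem with $d$ risk factors for every horizon. Its value tends to zero exactly when $d\le3$, and it shows that our rates are attained (Theorem \ref{fund}).

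Several ideas come from elsewhere. Priola and Zabczyk \cite{PZ} characterized deterministic null controllability with vanishing energy by the triviality of a Riccati solution. Reducing a Riccati equation to an equation for one function is the device of Chandrasekhar, brought to systems theory by Kailath \cite{Ka}. Our scalar problem with a fixed prior is akin to the noncommutative Szeg\H{o} problem of Popescu \cite{Po} and of Gauntlett and Kimsey \cite{GK}, where prediction errors are described through factorizations and determinants. The closest potential-theoretic work is that of Chalmoukis and Hartz \cite{CH}. They developed the capacity of the kernel $(1-\langle z,w\rangle)^{-1}$ and used it to characterize totally null sets and Henkin measures for the Drury--Arveson space. For $n=1$ our sets of zero capacity are the real ones among theirs. To our knowledge, neither the control criterion nor the identification of a minimax value with a capacity follows from the statements in these works.

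Section 2 sets up the problem and the Riccati operators. Section 3 contains the criterion and the exact formulas, and section 4 treats the funding problem. A spectral lemma is proved in the appendix.

\subsubsection*{Notation.}
The variables $B(k)=(B^1(k),\dots,B^d(k))$, $k\ge1$, are independent with mean zero and identity covariance. We put $\mathcal F_k=\sigma(B(1),\dots,B(k))$, with $\mathcal F_0$ trivial. The set $\mathcal U_N$ consists of the sequences $u(0),\dots,u(N-1)$ with $u(k)\in L^2(\mathcal F_k;\R^m)$. Bounded controls are dense in it, so the stronger integrability asked in \cite{He} gives the same values. Sums over $i$ run from $0$ to $d$, and matrices carry the Frobenius norm. Positive constants $c,C$ do not depend on the horizon.

We write $\PG$ for the Borel probability measures on $\Gamma$. Given a metric $\varrho$ on $\Gamma$, the Riesz energy and capacity are
\[
\mathcal I(\mu)=\iint\varrho(\gamma,\gamma')^{-2}\mu(d\gamma)\mu(d\gamma'),\qquad \Capa(\Gamma)=1\big/\inf_{\mu\in\PG}\mathcal I(\mu),
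\]
where $1/0=\infty$ and $1/\infty=0$.

\section{Problem formulation}
Let $\Gamma$ be a compact metric space, let $A^i_\gamma\in\R^{n\times n}$, $D^i_\gamma\in\R^{n\times m}$ and $\xi_\gamma$ be continuous in $\gamma$, and fix $r\ge0$. As in \cite{He}, the controller observes the noise but not the state. For $X\in\R^{n\times n}$ put
\[
T_{\gamma\gamma'}X=\sum_i(A^i_\gamma)^\top XA^i_{\gamma'},\qquad Q_\gamma=I-T_{\gamma\gamma}I .
\]
We always assume the following.
\begin{description}
\item[(H1)] $Q_\gamma\ge0$ for every $\gamma\in\Gamma$.
\item[(H2)] $\Lambda$ is a nonempty, convex and weakly compact set of finite measures on $\Gamma$.
\end{description}
The elements of $\Lambda$ will be probability measures, except in the proof of Theorem \ref{reg}. The cost under $\lambda$ is
\begin{align}\label{cost}
\ell_N(u,\lambda)=\int_\Gamma\E\Big[\sum_{k=0}^{N-1}x_\gamma(k)^\top Q_\gamma x_\gamma(k)+|x_\gamma(N)|^2\Big]\lambda(d\gamma)+r\,\E\sum_{k=0}^{N-1}|u(k)|^2 .
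\end{align}
With this running weight the zero control costs $|\xi_\gamma|^2$ in model $\gamma$ at every horizon. In the critical case $Q_\gamma=0$, only the terminal state and the control energy are charged. We study
\[
V_N=\inf_{u\in\mathcal U_N}\sup_{\lambda\in\Lambda}\ell_N(u,\lambda).\tag{$\star$}
\]

Let $v_N(\lambda)=\inf_u\ell_N(u,\lambda)$. For fixed $\lambda$, regard $A^i,Q$ as multiplication operators on $H=L^2(\lambda;\R^n)$ and $D^i$ as an operator $\R^m\to H$. For a bounded operator $X$ on $H$ set
\[
T(X)=\sum_i(A^i)^*XA^i,\qquad S(X)=\sum_i(A^i)^*XD^i,\qquad R(X)=rI+\sum_i(D^i)^*XD^i .
\]
Define nonnegative self-adjoint operators by $P_0=I$ and
\begin{align}\label{bell}
\langle f,P_{k+1}f\rangle=\inf_{u\in\R^m}\Big\{\langle f,Qf\rangle+r|u|^2+\sum_i\big\langle A^if+D^iu,P_k(A^if+D^iu)\big\rangle\Big\}.
\end{align}
The expression in braces is a nonnegative quadratic in $u$. It is therefore minimized at $u=-R(P_k)^+S(P_k)^*f$, where $+$ denotes the pseudo-inverse, and
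\begin{align}\label{ric}
P_{k+1}=Q+T(P_k)-S(P_k)R(P_k)^+S(P_k)^* .
\end{align}

\begin{lemma}\label{L1}
We have $v_N(\lambda)=\langle\xi,P_N\xi\rangle$, attained by $u(k)=-R(P_{N-k-1})^+S(P_{N-k-1})^*x(k)$. The operators $P_k$ decrease strongly to some $P\ge0$, so $v_N(\lambda)\downarrow v_\infty(\lambda):=\langle\xi,P\xi\rangle$. With $Z=S(P)(R(P)^+)^{1/2}$,
\begin{align}\label{dec}
I-P=G+Y,\qquad\text{where }\ G=\sum_{k\ge0}T^k(ZZ^*),\quad Y=T(Y)\ge0 .
\end{align}
In particular $0\le G\le I$.
\end{lemma}
\begin{proof}
The variables $B^0(k+1),\dots,B^d(k+1)$ are orthonormal and independent of $\mathcal F_k$. Hence
\[
\E\big[\langle x(k+1),Xx(k+1)\rangle\mid\mathcal F_k\big]=\sum_i\big\langle A^ix(k)+D^iu(k),X(A^ix(k)+D^iu(k))\big\rangle ,
\]
and the first claim follows from \eqref{bell} by backward induction. Taking $u=0$ gives $P_1\le P_0$. Since \eqref{bell} preserves order, $P_k$ decreases. The infima over $k$ and $u$ commute, so \eqref{bell}, and therefore \eqref{ric}, holds with $P$ on both sides. This reads $I-P=ZZ^*+T(I-P)$, and iteration gives
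\[
I-P=\sum_{k<L}T^k(ZZ^*)+T^L(I-P).
\]
The last term is nonnegative and decreases in $L$. Its strong limit $Y$ is fixed by $T$.
\end{proof}

We call a maximizer of $v_N$ over $\Lambda$ a \emph{reference probability} at horizon $N$.

\begin{lemma}\label{L2}
$V_N=\max_\Lambda v_N$ and $V_N\downarrow V_\infty=\max_\Lambda v_\infty$. If $\lambda^*_N$ are reference probabilities, every weak limit point of $(\lambda^*_N)$ maximizes $v_\infty$.
\end{lemma}
\begin{proof}
The function $\ell_N$ is convex and continuous in $u$, and affine and weakly continuous in $\lambda$. Thus $v_N$ is upper semicontinuous, and Sion's minimax theorem \cite{Si} gives $V_N=\max_\Lambda v_N$. So $V_N$ decreases to a limit $V_\infty\ge\sup_\Lambda v_\infty$. If $\lambda^*_{N_j}\to\lambda$, then for each $L$
\[
v_L(\lambda)\ge\limsup_jv_L(\lambda^*_{N_j})\ge\lim_jV_{N_j}=V_\infty .
\]
Letting $L\to\infty$ gives $v_\infty(\lambda)=V_\infty$.
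\end{proof}

Consequently, when $u^*$ is optimal, $\lambda^*$ maximizes $v_N$ exactly when $(u^*,\lambda^*)$ is a saddle point. By convexity this means that $\lambda^*$ is a worst prior for $u^*$ and satisfies the variational inequality of \cite[Theorem 3.4]{He}. Our terminology thus agrees with that paper. The next lemma identifies the term $Y$ in \eqref{dec}.

\begin{lemma}\label{L3}
Suppose $I-T_{\gamma\gamma'}$ is invertible whenever $\gamma\ne\gamma'$. Then every bounded operator $Y=T(Y)$ is multiplication by a matrix function satisfying $T_{\gamma\gamma}Y_\gamma=Y_\gamma$ for $\lambda$-a.e. $\gamma$.
\end{lemma}
\begin{proof}
Fix $\gamma\ne\gamma'$. View operators on $H$ as $n\times n$ matrices of operators on $L^2(\lambda)$. The map $T^0(X)=\sum_i(A^i_\gamma)^\top XA^i_{\gamma'}$ is then $T_{\gamma\gamma'}\otimes\mathrm{id}$, so $\|X\|\le C\|X-T^0(X)\|$ for all $X$.

Let $E\ni\gamma$ and $F\ni\gamma'$ be open, and put $X=1_EY1_F$. Then $T(X)=X$. If $E,F$ are small, continuity of the coefficients gives $\|T(X)-T^0(X)\|\le\|X\|/(2C)$, and so $X=0$.

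Cutting into finitely many small pieces, we get $1_EY1_F=0$ for all disjoint compact $E,F$. Inner regularity extends this to disjoint Borel sets. Hence $Y$ commutes with every $1_E$ and is a multiplication operator. The equation for $Y_\gamma$ is just $T(Y)=Y$.
\end{proof}

\section{The long-horizon value}
\subsection{Necessary and sufficient condition for a vanishing value}
We compare two models up to an orthogonal change of state coordinates:
\[
\varrho(\gamma,\gamma')=\min_{O^\top O=I}\Big(\sum_i|A^i_\gamma O-OA^i_{\gamma'}|^2\Big)^{1/2}.
\]
For $n=1$ this is the Euclidean distance between the coefficient vectors. In this subsection we assume:
\begin{description}
\item[(H3)] For every $\gamma$, $Q_\gamma=0$, and $A^0_\gamma,\dots,A^d_\gamma$ have no nontrivial common invariant subspace in $\mathbb C^n$.
\item[(H4)] $\varrho(\gamma,\gamma')>0$ whenever $\gamma\ne\gamma'$.
\item[(H5)] For every $\gamma$, $\xi_\gamma\ne0$ and $S_\gamma:=\sum_i(A^i_\gamma)^\top D^i_\gamma\ne0$.
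\end{description}
Under (H4), $\varrho$ is a continuous metric, so it induces the topology of $\Gamma$. Capacity and Hausdorff measure refer to it. If $S_\gamma=0$, no control can decrease $\E|x_\gamma(k)|^2$, so that condition is needed even when the model is known. The normalization $Q_\gamma=0$ is discussed in Remark \ref{norm}.

\begin{lemma}\label{spec}
Let (H3) and (H4) hold.

(a) $I-T_{\gamma\gamma'}$ is invertible for $\gamma\ne\gamma'$, and the kernel of $I-T_{\gamma\gamma}$ is $\R I$.

(b) Each point of $\Gamma$ has a compact neighbourhood $\mathcal O$ with the following property. There are numbers $\zeta_{\gamma\gamma'}\in(0,1]$ and linear maps $\Pi_{\gamma\gamma'}$ on $\R^{n\times n}$, continuous on $\mathcal O^2$, such that for all $\gamma,\gamma'\in\mathcal O$ and $\beta\in[0,1)$
\begin{align}\label{res}
\Big\|(I-\beta T_{\gamma\gamma'})^{-1}-\frac{\Pi_{\gamma\gamma'}}{1-\beta\zeta_{\gamma\gamma'}}\Big\|\le C,\qquad c\varrho(\gamma,\gamma')^2\le1-\zeta_{\gamma\gamma'}\le C\varrho(\gamma,\gamma')^2 .
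\end{align}
Moreover $\Pi_{\gamma\gamma}X=\tr(\Sigma_\gamma X)I$ with $\Sigma_\gamma$ positive definite.
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

\begin{theorem}[Capacity criterion]\label{crit}
Let $r>0$ and let (H3)--(H5) hold. Then $V_\infty=0$ if and only if
\begin{align}\label{thin}
\mathcal I(\lambda|_E)=\infty\quad\text{for every Borel set $E$ with }\lambda(E)>0
\end{align}
holds for all $\lambda\in\Lambda$. For $\Lambda=\PG$ this means
\[
V_\infty=0\iff\Capa(\Gamma)=0 .
\]
In that case $V_\infty=0$ if $\Gamma$ has finite two-dimensional Hausdorff measure, and $V_\infty>0$ if its Hausdorff dimension exceeds two.
\end{theorem}
\begin{proof}
By Lemma \ref{L2}, the first claim amounts to showing that $v_\infty(\lambda)=0$ exactly when \eqref{thin} holds.

{\bf Step 1: (Finite energy obstructs control)} Let $\lambda(E)>0$ and $\mathcal I(\lambda|_E)<\infty$. Shrinking $E$, we may assume that it lies in one neighbourhood $\mathcal O$ of Lemma \ref{spec}. Let $z_\gamma$ solve \eqref{state} with zero control, and put $w(k)=\int_ES_\gamma^\top z_\gamma(k)\lambda(d\gamma)$. By \eqref{res}, for $0\le\beta<1$,
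\[
\sum_k\beta^k\E|w(k)|^2=\iint_{E\times E}\xi_\gamma^\top\big[(I-\beta T_{\gamma\gamma'})^{-1}(S_\gamma S_{\gamma'}^\top)\big]\xi_{\gamma'}\,d\lambda\,d\lambda\le C\big(1+\mathcal I(\lambda|_E)\big).
\]
Hence $\sum_k\E|w(k)|^2<\infty$. Since $Q_\gamma=0$, we have $\E|z_\gamma(N)|^2=|\xi_\gamma|^2$, and for every control
\[
\E[z_\gamma(k+1)^\top x_\gamma(k+1)]=\E[z_\gamma(k)^\top x_\gamma(k)]+\E[z_\gamma(k)^\top S_\gamma u(k)].
\]
Sum over $k$, integrate over $E$ and apply the Cauchy--Schwarz inequality. As $r>0$, we obtain
\[
0<\int_E|\xi_\gamma|^2d\lambda=\int_E\E[z_\gamma(N)^\top x_\gamma(N)]d\lambda-\sum_{k<N}\E[w(k)^\top u(k)]\le C\,\ell_N(u,\lambda)^{1/2},
\]
with $C$ independent of $N$ and $u$. So $v_\infty(\lambda)>0$.

{\bf Step 2: (Condition \eqref{thin} forces $Z=0$)} Suppose that $Z$ has a nonzero column $g\in H$. Choose a point $(\gamma_0,e)$ with $e\ne0$ in the support of the image of $\lambda$ under $\gamma\mapsto(\gamma,g_\gamma)$. For every $\varepsilon>0$ the set
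\[
E=\{\gamma:\varrho(\gamma,\gamma_0)<\varepsilon,\ |g_\gamma-e|<\varepsilon\}
\]
has positive measure. We have $e^\top\Pi_{\gamma_0\gamma_0}(ee^\top)e=|e|^2e^\top\Sigma_{\gamma_0}e>0$. So for small $\varepsilon$, $e^\top\Pi_{\gamma\gamma'}(g_\gamma g_{\gamma'}^\top)e\ge c$ on $E\times E$.

The operator $T^k(gg^*)$ has kernel $T^k_{\gamma\gamma'}(g_\gamma g_{\gamma'}^\top)$, and $\sum_kT^k(gg^*)\le G\le I$. Testing with $1_Ee$ and using \eqref{res}, we find
\[
|e|^2\lambda(E)\ge\iint_{E\times E}e^\top\big[(I-\beta T_{\gamma\gamma'})^{-1}(g_\gamma g_{\gamma'}^\top)\big]e\,d\lambda\,d\lambda\ge c\iint_{E\times E}\frac{d\lambda\,d\lambda}{1-\beta\zeta_{\gamma\gamma'}}-C .
\]
Letting $\beta\uparrow1$ gives $\mathcal I(\lambda|_E)<\infty$, contrary to \eqref{thin}.

{\bf Step 3: ($Z=0$ forces $P=0$)} If $Z=0$, then $G=0$, and $S(P)=0$ because $R(P)$ is invertible. By \eqref{dec} and Lemmas \ref{L3} and \ref{spec}(a), $P=I-Y$ is multiplication by a scalar function $p$. Then $S(P)=0$ reads $p(\gamma)S_\gamma=0$ a.e. So $P=0$ by (H5), and $v_\infty(\lambda)=0$.

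{\bf Step 4: (Capacity and dimension)} All of $\PG$ satisfies \eqref{thin} exactly when no probability measure has finite energy, that is, when $\Capa(\Gamma)=0$.

Suppose $\mu\in\PG$ has finite energy. For $\mu$-a.e. $\gamma$ the function $\varrho(\gamma,\cdot)^{-2}$ is integrable, so $\mu\{\varrho(\gamma,\cdot)\le t\}=o(t^2)$ as $t\to0$. By Egorov's theorem this is uniform on a set $E$ with $\mu(E)>0$. For any $\varepsilon>0$, all sufficiently fine covers $(E_j)$ of $E$ then satisfy $\mu(E)\le\varepsilon\sum_j(\operatorname{diam}E_j)^2$. Hence $\Gamma$ has infinite two-dimensional measure.

If the dimension exceeds two, Frostman's lemma for compact metric spaces \cite[Theorem 8.17]{Ma} provides $s>2$ and $\mu\in\PG$ with $\mu\{\varrho(\gamma,\cdot)\le t\}\le Ct^s$. This measure has finite energy.
\end{proof}

\begin{remark}\label{norm}\rm
The theorem also covers families that are not normalized. Take $\Lambda=\PG$ and the cost $\E[|x_\gamma(N)|^2+r\sum_k|u(k)|^2]$. Suppose that each model is irreducible in the sense of (H3), that the spectral radius $s_\gamma$ of $T_{\gamma\gamma}$ is positive, and that $\max_\Gamma s_\gamma=1$.

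By the Perron--Frobenius theorem of \cite{EH}, $T_{\gamma\gamma}$ has a unique nonnegative eigenmatrix $W_\gamma$ of trace one. It is positive definite, has eigenvalue $s_\gamma$, and is continuous in $\gamma$ by uniqueness. Passing to the coordinates $W_\gamma^{1/2}x$ changes the cost by bounded factors and gives $T_{\gamma\gamma}I=s_\gamma I$. If a control is switched off at time $L$, then $\E|x_\gamma(N)|^2=s_\gamma^{N-L}\E|x_\gamma(L)|^2$. By compactness, the maximum of this quantity over $\Gamma$ tends to the maximum of $\E|x_\gamma(L)|^2$ over $\Gamma_1=\{s_\gamma=1\}$.

So $\Gamma$ and $\Gamma_1$ have the same limiting value. If (H4) and (H5) hold on $\Gamma_1$ in the new coordinates, this value is zero exactly when $\Capa(\Gamma_1)=0$. Any other maximal rate $s$ is reduced to this case by discounting state and control with $s^{-k/2}$.
\end{remark}

\subsection{The exact value and the reference probability}
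From now on the state is scalar, and (H3)--(H5) are replaced by the following assumption.
\begin{description}
\item[(H6)] $n=1$, $\xi_\gamma=1$, $\Gamma$ is a compact subset of the closed unit ball of $\R^{1+d}$, and $A^i_\gamma=\gamma^i$. The $D^i_\gamma=D^i$ are the rows of a fixed matrix $D$ of rank $m$, and $D^\top\gamma\ne0$ on $\Gamma$.
\end{description}
Here $Q_\gamma=1-|\gamma|^2$, and $r=0$ is allowed. For $v>0$ put $R_v=rI+vD^\top D$, $M_v=vDR_v^{-1}D^\top$ and
\begin{align}\label{K}
K_v(\gamma,\gamma')=1+\frac{\gamma^\top M_v\gamma'}{1-\gamma\cdot\gamma'}=\frac{1-\gamma^\top(I-M_v)\gamma'}{1-\gamma\cdot\gamma'} .
\end{align}
The corresponding potential, energy and capacity are
\[
U_v^\mu(\gamma)=\int K_v(\gamma,\gamma')\mu(d\gamma'),\qquad\mathcal E_v(\mu)=\int U_v^\mu d\mu,\qquad\operatorname{cap}_v(\Gamma)=1\big/\inf_{\mu\in\PG}\mathcal E_v(\mu).
\]
We record three properties of this kernel.

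\emph{Positivity.} We have $0\le M_v\le I$ and $\kappa_v:=\min_\Gamma\gamma^\top M_v\gamma\ge cv/(r+v)$. The Cauchy--Schwarz inequality gives $|\gamma^\top(I-M_v)\gamma'|\le1-\kappa_v$. Therefore
\begin{align}\label{Kb}
\frac{\kappa_v}{1-\gamma\cdot\gamma'}\le K_v(\gamma,\gamma')\le\frac2{1-\gamma\cdot\gamma'} .
\end{align}
In particular, finiteness of the energy does not depend on $v$. On the unit sphere it is equivalent to finiteness of $\mathcal I$.

\emph{Monotonicity.} For $r>0$ we have $I-M_v=r(rI+vDD^\top)^{-1}$, while for $r=0$ this matrix is a constant projection. In both cases $\partial_v[v(I-M_v)]=(I-M_v)^2\le I-M_v$. So the numerator $v-v\gamma^\top(I-M_v)\gamma'$ of $vK_v$ is continuous and positive, and its $v$-derivative is at least $\kappa_v$.

\emph{Positive definiteness.} For $0\le\beta\le1$ we have $1-\beta\gamma\cdot\gamma'\ge\frac12(1-\gamma\cdot\gamma')\ge\frac14|\gamma-\gamma'|^2$. Let $\eta$ be a signed measure whose variation has finite energy. Expanding $(1-\beta\gamma\cdot\gamma')^{-1}$ and letting $\beta\uparrow1$ by dominated convergence, we get
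\begin{align}\label{pd}
\iint(K_v-1)\,d\eta\,d\eta=\sum_{k\ge0}\Big|\int(M_v^{1/2}\gamma)\otimes\gamma^{\otimes k}\,\eta(d\gamma)\Big|^2\ge0 .
\end{align}
Equality forces all moments of the vector measure $M_v^{1/2}\gamma\,\eta(d\gamma)$ to vanish. Since $M_v\gamma\ne0$, it forces $\eta=0$.

The key step is a formula for the limiting value under an arbitrary prior.

\begin{theorem}\label{bayes}
Let (H6) hold and let $\lambda$ be a finite measure on $\Gamma$. Then $v_\infty(\lambda)$ is the largest $v>0$ such that
\begin{align}\label{dom}
v\,U_v^\mu(\gamma)\,\mu(d\gamma)\le\lambda(d\gamma)\quad\text{for some }\mu\in\PG .
\end{align}
If there is no such $v$, then $v_\infty(\lambda)=0$.
\end{theorem}
\begin{proof}
{\bf Step 1: (Inequality \eqref{dom} implies $v_\infty(\lambda)\ge v$)} Put $\nu=vU_v^\mu\mu\le\lambda$. By \eqref{Kb}, $\mu\le C\nu$. For $f,g\in H$ define
\[
W(f,g)=\int fg\,d\nu-v\iint f(\gamma)g(\gamma')(K_v-1)\,d\mu\,d\mu,\qquad W[f]=W(f,f).
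\]
Since $v\iint f(\gamma)^2K_v\,d\mu\,d\mu=\int f^2d\nu$, the integrals converge absolutely and $W$ is a bounded symmetric form. By \eqref{pd}, $W[f]\le\int f^2d\lambda$. The definition of $\nu$ gives $W(f,1)=v\int f\,d\mu$, and in particular $W[1]=v$.

Write $b(f)=\int\gamma f(\gamma)\mu(d\gamma)$. From $(\gamma\cdot\gamma')(K_v-1)=(K_v-1)-\gamma^\top M_v\gamma'$ we obtain
\[
\int Qf^2d\nu+\sum_iW[\gamma^if]=W[f]+v\,b(f)^\top M_v\,b(f).
\]
Adding $2v\,b(f)^\top Du+u^\top R_vu$ to both sides yields
\begin{align}\label{sq}
\int Qf^2d\nu+r|u|^2+\sum_iW[\gamma^if+D^iu]=W[f]+\big|R_v^{1/2}\big(u+vR_v^{-1}D^\top b(f)\big)\big|^2 .
\end{align}
Compare this with \eqref{bell} and use $\nu\le\lambda$. By induction, $\langle f,P_kf\rangle\ge W[f]$ for all $k$ and $f$. The choice $f=1$ gives $v_\infty(\lambda)\ge v$.

{\bf Step 2: (A candidate for $\mu$)} Now let $v=v_\infty(\lambda)>0$. Put $h=P1$ and $\mu=h\lambda/v$, a signed measure of total mass one. We have $R(P)=R_v$ and $(S(P)u)(\gamma)=h(\gamma)\gamma^\top Du$. Hence, for bounded $f,g$ and $0\le\beta<1$,
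\begin{align}\label{abel}
\sum_k\beta^k\langle f,T^k(ZZ^*)g\rangle=v\iint f(\gamma)g(\gamma')\frac{\gamma^\top M_v\gamma'}{1-\beta\gamma\cdot\gamma'}\,d\mu\,d\mu .
\end{align}
The fraction is positive near the diagonal and bounded away from it, uniformly in $\beta$. Take $f=g=\operatorname{sign}h$. The left side is then at most $\lambda(\Gamma)$, so Fatou's lemma shows that $|\mu|$ has finite energy. We may now let $\beta\uparrow1$ in \eqref{abel} for all bounded $f,g$. By Lemma \ref{L3}, $Y$ is multiplication by a nonnegative function. Thus \eqref{dec} becomes
\begin{align}\label{Pform}
\langle f,Pg\rangle=\int fg(1-Y)\,d\lambda-v\iint f(\gamma)g(\gamma')(K_v-1)\,d\mu\,d\mu .
\end{align}

{\bf Step 3: ($\mu$ is nonnegative)} Let $F=\{h<0\}$. Since $P\ge0$, the Cauchy--Schwarz inequality gives $\langle1_F,P1_F\rangle\ge\langle1_F,P1\rangle^2/v=v\mu(F)^2$. Therefore
\[
\langle1_F,P1_{F^c}\rangle=v\mu(F)-\langle1_F,P1_F\rangle\le v\mu(F)\mu(F^c).
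\]
By \eqref{Pform}, the left side equals $v\mu(F)\mu(F^c)-v\iint_{F\times F^c}K_v\,d\mu\,d\mu$. So the last integral is nonnegative. But $K_v>0$, $\mu$ is nonpositive on $F$, and $\mu$ is nonnegative on $F^c$ with mass at least one there. Hence $\mu$ vanishes on $F$, and $\mu\in\PG$.

Finally, take $f=1_E$ and $g=1$ in \eqref{Pform}. The left side is $v\mu(E)$, so
\[
v\int_EU_v^\mu d\mu=\int_E(1-Y)\,d\lambda\le\lambda(E).
\]
This is \eqref{dom} for $v=v_\infty(\lambda)$.
\end{proof}

Maximizing over the prior now becomes the classical problem of minimal energy.

\begin{theorem}[Capacity formula]\label{value}
Let (H6) hold and $\Lambda=\PG$. If no measure in $\PG$ has finite energy, then $V_\infty=0$. Otherwise $V_\infty$ is the unique positive solution of
\begin{align}\label{fix}
v=\operatorname{cap}_v(\Gamma).
\end{align}
In that case $\mathcal E_{V_\infty}$ has a unique minimizer $\mu^*\in\PG$, and every sequence of reference probabilities $\lambda_N^*$ converges weakly to $\mu^*$.
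\end{theorem}
\begin{proof}
Integrating \eqref{dom} gives $v\mathcal E_v(\mu)\le1$. With Lemma \ref{L2} and Theorem \ref{bayes}, this proves the first claim.

Suppose that measures of finite energy exist. By \eqref{Kb} and monotonicity, $\Phi(v)=v\inf_\mu\mathcal E_v(\mu)$ is continuous and strictly increasing, with $\Phi(0+)=0$. By \eqref{pd}, $\Phi(v)\ge v$. So $\Phi(v)=1$ has a unique solution $v$, which is that of \eqref{fix}.

A minimizer $\mu^*$ of $\mathcal E_v$ exists by lower semicontinuity. Two measures of finite energy have finite mutual energy, by the Cauchy--Schwarz inequality for $(1-\beta\gamma\cdot\gamma')^{-1}$ and Fatou's lemma. The parallelogram law and the equality case of \eqref{pd} then show that $\mu^*$ is unique. Varying $\mu^*$ to $(1+\varepsilon\phi)\mu^*$, with $\phi$ bounded and of mean zero, shows that its potential is constant $\mu^*$-a.e. The constant is $\mathcal E_v(\mu^*)=1/v$. Thus $vU_v^{\mu^*}\mu^*=\mu^*$, and Theorem \ref{bayes} gives $V_\infty\ge v_\infty(\mu^*)\ge v$.

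Let $\lambda$ maximize $v_\infty$, and let $\mu$ satisfy \eqref{dom} with the value $V_\infty$. Then
\[
1=\Phi(v)\le\Phi(V_\infty)\le V_\infty\mathcal E_{V_\infty}(\mu)\le\lambda(\Gamma)=1 .
\]
It follows that $V_\infty=v$, that $\mu=\mu^*$, and that \eqref{dom} is an equality. Hence $\lambda=\mu^*$, and Lemma \ref{L2} gives the convergence.
\end{proof}

\begin{remark}\rm
Let $\Gamma$ lie on the unit sphere, where $1-\gamma\cdot\gamma'=\frac12|\gamma-\gamma'|^2$. If $r=0$ and $D=I$, then
\[
V_\infty=\tfrac12\Capa(\Gamma).
\]
If instead $D=(1,0,\dots,0)^\top$ and all models share the drift $\gamma^0=a\ne0$, then $V_\infty$ is the largest root of
\[
2a^2v^2=(1-v)(r+v)\Capa(\Gamma).
\]
In both cases, when the capacity is positive, $\mu^*$ is the Riesz equilibrium measure of $\Gamma$.
\end{remark}

\subsection{Rates of decay and the infinite-horizon regulator}
Let $\mathcal N(t)$ be the least number of Borel sets of diameter at most $t$ that partition $\Gamma$.

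\begin{theorem}\label{rate}
Let (H6) hold, let $\Gamma$ lie on the unit sphere, and let $\Lambda=\PG$. Then, whenever $V_N>0$,
\[
\frac{V_N^2}{r+V_N}\le C\Big(\sum_{k=1}^N\frac1{\mathcal N(k^{-1/2})}\Big)^{-1}.
\]
If $\mathcal N(t)=O(t^{-\alpha})$, the right side is $O(N^{\alpha/2-1})$ for $\alpha<2$ and $O(1/\log N)$ for $\alpha=2$.
\end{theorem}
\begin{proof}
Let $\beta=N/(N+1)$, and mark with a tilde the problem with data $(\sqrt\beta\,\Gamma,\sqrt\beta D,\beta r)$. Its trajectories are $\tilde x(k)=\beta^{k/2}x(k)$, $\tilde u(k)=\beta^{k/2}u(k)$, and it has the same matrices $M_v$. Identifying priors on the two sets, we get from \eqref{cost}, for $L>N$,
\[
\tilde\ell_L(\tilde u,\lambda)=\sum_{k<L}(1-\beta)\beta^k\ell_k(u,\lambda)+\beta^L\ell_L(u,\lambda)\ge(1-\beta^{N+1})v_N(\lambda)\ge\tfrac12v_N(\lambda).
\]
Hence $V_N\le2v$, where $v=\tilde V_\infty$.

On the sphere, $1-\beta\gamma\cdot\gamma'\le N^{-1}+|\gamma-\gamma'|^2$. Consequently
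\[
\frac1{1-\beta\gamma\cdot\gamma'}\ge\frac12\sum_{k=1}^N1_{\{|\gamma-\gamma'|\le k^{-1/2}\}} .
\]
For $\mu\in\PG$, the Cauchy--Schwarz inequality gives $(\mu\otimes\mu)\{|\gamma-\gamma'|\le t\}\ge1/\mathcal N(t)$. Now apply \eqref{fix} and \eqref{Kb} to the tilde problem, where $\tilde\kappa_v=\beta\kappa_v\ge\kappa_v/2$. We obtain
\[
1\ge c\,\frac{v^2}{r+v}\sum_{k=1}^N\frac1{\mathcal N(k^{-1/2})} .
\]
The claim follows from $V_N\le2v$.
\end{proof}

For strictly stable models, Theorem \ref{bayes} also solves the usual regulator problem, including its optimal control.

\begin{theorem}\label{reg}
Let (H6) hold with $r>0$ and $\Gamma$ inside the open unit ball. For adapted controls with $\E\sum_k|u(k)|^2<\infty$, let
\[
J(u)=\sup_{\gamma\in\Gamma}\E\sum_{k\ge0}\big(x_\gamma(k)^2+r|u(k)|^2\big).
\]
Then $\min J$ is the unique $v>0$ satisfying
\begin{align}\label{regv}
v\min_{\mu\in\PG}\iint(1-|\gamma|^2)K_v(\gamma,\gamma')\,\mu(d\gamma)\mu(d\gamma')=1 .
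\end{align}
If $\mu$ attains this minimum, the unique optimal control is
\[
u^*(k)=-vR_v^{-1}D^\top\int_\Gamma\gamma\,x^*_\gamma(k)\,\mu(d\gamma).
\]
\end{theorem}
\begin{proof}
As for $\Phi$ above, the left side $\Psi(v)$ of \eqref{regv} increases strictly and continuously from $0$ to $\infty$. Let $\Psi(v)=1$. In $L^2(\Omega)$ we have $\|x_\gamma(k+1)\|\le|\gamma|\|x_\gamma(k)\|+|D|\|u(k)\|$. Hence $\sup_\gamma\E x_\gamma(k)^2\to0$, and $J$ is finite, continuous, convex and coercive. So $J$ has a minimizer.

Let $\Lambda$ be the set of finite measures with $\int Q\,d\lambda=1$, which satisfies (H2). If $u$ vanishes from time $N$ on, then $\sum_{k\ge N}\E x_\gamma(k)^2=\E x_\gamma(N)^2/Q_\gamma$, so that $J(u)=\sup_\Lambda\ell_N(u,\lambda)$. Lemma \ref{L2} gives $\min J\le\max_\Lambda v_\infty$. If $\lambda\in\Lambda$ and $v_\infty(\lambda)>0$, integrating $Q$ against \eqref{dom} gives $\Psi(v_\infty(\lambda))\le1$. Thus $\min J\le v$.

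Conversely, $\nu=vU_v^\mu\mu$ belongs to $\Lambda$. Apply \eqref{sq} with $f=x(k)$ and $u=u(k)$, take expectations and sum over $k$. For every control this gives
\[
J(u)\ge v+\E\sum_{k\ge0}\big|R_v^{1/2}\big(u(k)+vR_v^{-1}D^\top b(x(k))\big)\big|^2 .
\]
So $\min J=v$, and a minimizer makes every term of the sum vanish.
\end{proof}

\section{Discrete-time robust funding problem}
Consider a fund whose deficit is exposed to $d\ge2$ observable risk factors. Its mean growth factor $a>0$ and its volatility $\sigma>0$ are known, but the direction $\theta\in\mathbb S^{d-1}$ of the exposure is not. A sponsor makes payments $-u(k)$, which by contract depend on the factors only. The deficit evolves by
\[
x_\theta(k+1)=\big(a+\sigma\,\theta\cdot B(k+1)\big)x_\theta(k)+u(k),\qquad x_\theta(0)=1 .
\]
Amounts are discounted so that $a^2+\sigma^2=1$. The sponsor's problem is
\[
\text{minimize }\ \sup_{\lambda\in\mathcal P(\mathbb S^{d-1})}\int\E\Big[x_\theta(N)^2+r\sum_{k=0}^{N-1}u(k)^2\Big]\lambda(d\theta)\ \text{ over }u\in\mathcal U_N .\tag{$\star\star$}
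\]
This is (H6) with $\gamma=(a,\sigma\theta)$ and $D=(1,0,\dots,0)^\top$. Let $\omega$ be the uniform law on $\mathbb S^{d-1}$, and put
\[
g_k=\int(a^2+\sigma^2\theta\cdot\theta')^k\,\omega(d\theta'),\qquad\varphi(v)=\frac{a^2v^2}{r+v},\qquad\varphi(0)=0 .
\]
The number $g_k$ is nonnegative and does not depend on $\theta$. A probability measure is a \emph{weighted spherical $t$-design} if it agrees with $\omega$ on polynomials of degree at most $t$, compare Delsarte et al. \cite{DGS}.

\begin{theorem}\label{fund}
(i) The value of $(\star\star)$ is determined by $V_0=1$ and
\begin{align}\label{ren}
V_N=1-\sum_{j=0}^{N-1}g_{N-1-j}\,\varphi(V_j).
\end{align}
An optimal control is
\begin{align}\label{ustar}
u^*(k)=-\frac{aV_{N-k-1}}{r+V_{N-k-1}}\int x^*_\theta(k)\,\omega(d\theta).
\end{align}

(ii) The reference probabilities at horizon $N$ are exactly the weighted spherical $(N-1)$-designs.

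(iii) As $N\to\infty$,
\[
\varphi(V_N)\sim\sigma\sqrt{\frac2{\pi N}}\quad\text{if }d=2,\qquad\qquad\varphi(V_N)\sim\frac{2\sigma^2}{\log N}\quad\text{if }d=3 .
\]
If $d\ge4$, then $V_\infty$ is the positive root of $a^2(d-2)v^2=\sigma^2(d-3)(1-v)(r+v)$.
\end{theorem}
\begin{proof}
{\bf Step 1: (The optimal control)} Work with the prior $\omega$ and write $w_k=v_k(\omega)$. Keeping only the terms $i\ge1$ in \eqref{bell} gives $P_k\ge\sigma^{2k}I$. Let $L_j$ be the integral operator with kernel $(\gamma\cdot\gamma')^j$, so that $T(L_j)=L_{j+1}$ and $L_j1=g_j$. Induction in \eqref{ric} gives
\begin{align}\label{Pk}
P_k=I-\sum_{j<k}\varphi(w_j)L_{k-1-j},\qquad P_k1=w_k .
\end{align}
Hence $(w_k)$ solves \eqref{ren}, and the feedback $u^*$ of Lemma \ref{L1} is \eqref{ustar} with $w$ in place of $V$.

Write this feedback as $u^*(k)=-c_k\int x^*_\theta(k)d\omega$. The kernel $C_k(\theta,\theta')=\E[x^*_\theta(k)x^*_{\theta'}(k)]$ satisfies $C_0=1$ and
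\[
C_{k+1}(\theta,\theta')=(\gamma\cdot\gamma')C_k(\theta,\theta')-ac_k\int\big(C_k(\theta,\cdot)+C_k(\cdot,\theta')\big)d\omega+c_k^2\iint C_k\,d\omega\,d\omega .
\]
So $C_k$ is invariant under simultaneous rotations, and $\E x^*_\theta(N)^2$ does not depend on $\theta$. Thus $\ell_N(u^*,\lambda)=w_N$ for every prior $\lambda$. Since $V_N\ge v_N(\omega)=w_N$, this proves (i).

{\bf Step 2: (The reference probabilities)} By step 1, $\lambda$ is a reference probability exactly when $u^*$ minimizes $\ell_N(\cdot,\lambda)$. Define the adjoint process by
\[
\pi_\theta(N)=x^*_\theta(N),\qquad\pi_\theta(k)=\E\big[(a+\sigma\theta\cdot B(k+1))\pi_\theta(k+1)\mid\mathcal F_k\big].
\]
The cost is convex, so $u^*$ is a minimizer exactly when its gradient vanishes:
\begin{align}\label{stat}
\int\Big(ru^*(k)+\E[\pi_\theta(k+1)\mid\mathcal F_k]\Big)\lambda(d\theta)=0\quad\text{a.s.},\qquad0\le k<N .
\end{align}
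Backward induction with \eqref{ric} gives $\pi(k)=P_{N-k}x^*(k)$. Both sides are polynomials in $\theta$, so this holds at every $\theta$.

Let $\mathrm{pr}_j$ be the projection onto the spherical harmonics of degree $j$. By \eqref{Pk} and the Funk--Hecke formula, $P_k$ acts on them as a scalar $p_k(j)$, and $p_k(j)\ge\sigma^{2k}>0$. The state $x^*_\theta(k)$ is a polynomial of degree at most $k$ in $\theta$, with leading part $\sigma^k\prod_{l=1}^k\theta\cdot B(l)$. The integrand in \eqref{stat} is $ru^*(k)+P_{N-k-1}(ax^*(k)+u^*(k))$. Its harmonic component of degree zero vanishes by \eqref{ustar}, so it equals
\[
a\sum_{j=1}^kp_{N-k-1}(j)\,\mathrm{pr}_jx^*(k).
\]
Every $(N-1)$-design therefore satisfies \eqref{stat}.

Conversely, assume \eqref{stat}. Let $1\le k<N$, and suppose that $\lambda$ annihilates the harmonics of degrees $1,\dots,k-1$. Then $\int\mathrm{pr}_k\big(\prod_{l=1}^k\theta\cdot B(l)\big)d\lambda=0$ a.s. Multiply by $B^{i_1}(1)\cdots B^{i_k}(k)$ and take expectations. We get $\int\mathrm{pr}_k(\theta^{i_1}\cdots\theta^{i_k})\,d\lambda=0$ for all indices in $\{1,\dots,d\}$. These functions span the harmonics of degree $k$, so (ii) follows by induction.

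{\bf Step 3: (Asymptotics)} For a sequence $q$ write $\hat q(s)=\sum_kq_ks^k$. Under $\omega$, the variable $t=\theta\cdot\theta'$ has density proportional to $(1-t^2)^{(d-3)/2}$. Integrating $(1-s(a^2+\sigma^2t))^{-1}$ gives, as $s\uparrow1$,
\begin{align*}
d=2:&\quad\hat g(s)=\big[(1-s)(1-s(a^2-\sigma^2))\big]^{-1/2}\sim\big[2\sigma^2(1-s)\big]^{-1/2},\\
d=3:&\quad\hat g(s)=\frac1{2s\sigma^2}\log\frac{1-s(a^2-\sigma^2)}{1-s}\sim\frac1{2\sigma^2}\log\frac1{1-s},\\
d\ge4:&\quad\hat g(s)\to\frac{d-2}{\sigma^2(d-3)} .
\end{align*}
For $d\ge4$, letting $N\to\infty$ in \eqref{ren} gives $1-V_\infty=\varphi(V_\infty)\sum_kg_k$. This excludes $V_\infty=0$ and is the stated equation.

For $d=2,3$ we have $V_N\to0$ by Theorem \ref{rate}. With $q_k=\varphi(V_k)$, equation \eqref{ren} then gives $\hat g(s)\hat q(s)\sim(1-s)^{-1}$. The sequence $q$ is nonnegative and decreasing. For such sequences, Karamata's theorem \cite[XIII.5, Theorem 5]{Fe} says that $\hat q(s)\sim(1-s)^{-\rho}L(\frac1{1-s})$, with $\rho>0$ and $L$ slowly varying, implies $q_N\sim N^{\rho-1}L(N)/(\rho-1)!$. Apply it with $\rho=\frac12$, where $(-\frac12)!=\sqrt\pi$, and with $\rho=1$.
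\end{proof}

So a long horizon removes the whole worst-case cost with two or three factors, but not with four. Part (iii) also shows that the bound of Theorem \ref{rate} has the correct order for the circle and for the two-sphere. By (ii), the uniform law on a regular $N$-gon is a reference probability for $d=2$, and so is the uniform law on the $240$ normalized roots of $E_8$ for $d=N=8$, see \cite{DGS}. No nonzero polynomial function of degree at most $(N-1)/2$ on the sphere can vanish on the support of an $(N-1)$-design. Every reference probability is therefore supported on at least $cN^{d-1}$ models.

\appendix
\section*{Appendix: The proof of Lemma \ref{spec}}
\begin{proof}
{\bf Step 1: (Fixed points)} Since $Q_\gamma=0$, stacking the $A^i_\gamma$ gives an isometry $\mathbf A_\gamma:\R^n\to\R^{(d+1)n}$. Hence $T_{\gamma\gamma'}X=\mathbf A_\gamma^\top(I\otimes X)\mathbf A_{\gamma'}$ is a contraction for the operator norm, and its spectrum lies in the closed unit disc.

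The map $X\mapsto\sum_iA^i_\gamma X(A^i_\gamma)^\top$ preserves the compact convex set of nonnegative matrices of trace one, so it fixes some $\Sigma_\gamma$ in that set. The range of $\Sigma_\gamma$ is invariant under all $A^i_\gamma$. By (H3), $\Sigma_\gamma$ is positive definite.

We use a commutator identity familiar from the fixed-point theory of quantum channels. Let $T_{\gamma\gamma'}X=\zeta X$ with $X$ and $\zeta$ real, and put $\Delta^i=XA^i_{\gamma'}-A^i_\gamma X$. Expanding gives
\begin{align}\label{A1}
\sum_i(\Delta^i)^\top\Delta^i=2(1-\zeta)X^\top X-(I-T_{\gamma'\gamma'})(X^\top X).
\end{align}
Pairing with $\Sigma_{\gamma'}$ removes the last term:
\begin{align}\label{A2}
\sum_i\tr\big(\Sigma_{\gamma'}(\Delta^i)^\top\Delta^i\big)=2(1-\zeta)\tr(\Sigma_{\gamma'}X^\top X).
\end{align}
If $\zeta=1$, all $\Delta^i$ vanish. For $\gamma=\gamma'$, Schur's lemma then makes $X$ scalar. For $\gamma\ne\gamma'$, \eqref{A1} shows that $X^\top X$ is fixed by $T_{\gamma'\gamma'}$, hence scalar. So $X$ is a multiple of an orthogonal matrix, and (H4) forces $X=0$. This proves (a).

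{\bf Step 2: (The resolvent)} A contraction has no nontrivial Jordan block at $1$. Thus $1$ is an algebraically simple eigenvalue of $T_{\gamma\gamma}$, with spectral projection $X\mapsto\tr(\Sigma_\gamma X)I$. For $\gamma,\gamma'$ in a small compact neighbourhood $\mathcal O$ of a given point, $T_{\gamma\gamma'}$ therefore has exactly one eigenvalue $\zeta_{\gamma\gamma'}$ near $1$. This eigenvalue is simple and real, so it lies in $(0,1]$. It and its spectral projection $\Pi_{\gamma\gamma'}$ are continuous.

Put $T'_{\gamma\gamma'}=T_{\gamma\gamma'}(I-\Pi_{\gamma\gamma'})$. Its eigenvalues lie in the closed unit disc and differ from $1$. Hence $I-\beta T'_{\gamma\gamma'}$ is invertible on the compact set $[0,1]\times\mathcal O^2$, with bounded inverse and with determinant at least $c$. The first bound in \eqref{res} follows from
\[
(I-\beta T_{\gamma\gamma'})^{-1}=\frac{\Pi_{\gamma\gamma'}}{1-\beta\zeta_{\gamma\gamma'}}+(I-\beta T'_{\gamma\gamma'})^{-1}(I-\Pi_{\gamma\gamma'}).
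\]

{\bf Step 3: (The leading eigenvalue)} The quadratic behaviour of $\zeta=\zeta_{\gamma\gamma'}$ is known in the statistics of quantum Markov chains, see Gu\c{t}\u{a} and Kiukas \cite{GuK}. We give a direct proof of the two-sided bound.

For the upper bound, regard $\det(I-T_{\gamma\gamma'})$ as a function of a pair of isometries $(\mathbf A,\mathbf A')$. These pairs form a compact manifold. The function is smooth and vanishes on the diagonal. It is nonnegative, because $T_{\gamma\gamma'}$ is real with spectrum in the unit disc. It is therefore at most $C|\mathbf A-\mathbf A'|^2$. Conjugating all blocks of $\mathbf A'$ by one orthogonal matrix does not change it. Hence
\[
c(1-\zeta)\le(1-\zeta)\det(I-T'_{\gamma\gamma'})=\det(I-T_{\gamma\gamma'})\le C\varrho(\gamma,\gamma')^2 .
\]

For the lower bound, take the eigenvector $X=\Pi_{\gamma\gamma'}I$, which is close to $I$ when $\mathcal O$ is small. The matrix $\Sigma_{\gamma'}$ is continuous in $\gamma'$, hence uniformly positive on $\mathcal O$. So \eqref{A2} gives $\sum_i|\Delta^i|^2\le C(1-\zeta)$. Put $t=\tr(\Sigma_{\gamma'}X^\top X)$, which is close to $1$. By \eqref{A1},
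\[
|X^\top X-tI|=\big|(I-T'_{\gamma'\gamma'})^{-1}(I-T_{\gamma'\gamma'})(X^\top X)\big|\le C(1-\zeta).
\]
The orthogonal factor $O$ in the polar decomposition of $X$ thus satisfies $|X-\sqrt t\,O|\le C(1-\zeta)$. Substituting this into $\Delta^i$, we conclude that
\[
\varrho(\gamma,\gamma')^2\le\sum_i|A^i_\gamma O-OA^i_{\gamma'}|^2\le C(1-\zeta).
\]
This proves (b).
\end{proof}

\end{document}
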